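\documentclass{llncs}
\usepackage{amsmath,amssymb,booktabs}

\newcommand{\low}[1]{{\downarrow}#1}
\newcommand{\code}[1]{\langle #1\rangle}
\newcommand{\Mul}{\mathsf{Mul}}
\newcommand{\One}{\mathsf{One}}
\newcommand{\Sub}{\mathsf{Sub}}
\newcommand{\Eq}{\mathsf{Eq}}
\newcommand{\Sum}{\mathsf{Sum}}
\newcommand{\Chk}{\mathsf{Chk}}
\newcommand{\Prod}{\mathsf{Prod}}

\title{A Short Proof that Time-Bounded Reachability is Undecidable
for Recursive Timed and Stopwatch Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Bounding the duration of runs makes reachability decidable for stopwatch
automata. Krishna, Manasa, and Trivedi showed that this fails once procedure
calls may pass variables by value. By four separate reductions they proved
reachability undecidable with two stopwatches, with three stopwatches in the
glitch-free case, and, over bounded time, with five clocks and with fourteen
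stopwatches in the glitch-free case. We derive all four results from one short
reduction. Its only arithmetic operation is multiplication by a constant, and it
meets the time bound by rescaling a run, with no estimate of the time spent in
any gadget. It also needs fewer variables: reachability within two time units is
undecidable for hierarchical automata with three clocks, with two stopwatches,
and with three stopwatches in the glitch-free case.
\end{abstract}

\section{Introduction}

Recursive state machines~\cite{AEY01} are finite state machines that call one
another as procedures. Timed automata~\cite{AD94} are finite state machines with
\emph{clocks}, real variables that grow at rate one. Stopwatch
automata~\cite{HKPV98} may also pause their variables. Trivedi and
Wojtczak~\cite{TW10} combined calls and clocks in \emph{recursive timed automata}
(RTAs), and Krishna, Manasa, and Trivedi~\cite{KMT14} extended the model to
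\emph{recursive hybrid automata} (RHAs), which include \emph{recursive stopwatch
automata} (RSAs). A call passes each variable either \emph{by value}, so that its
old value comes back on return, or \emph{by reference}, so that changes persist.
An automaton is \emph{glitch-free} if no call mixes the two mechanisms.

\begin{example}\label{ex:sub}
Suppose that two clocks show $1-a$ and $1-b$, where $a\geq b\geq 0$. Call a
component that waits until the second clock shows $1$, passing the first clock by
reference and the second by value. The call takes $b$ time units and leaves the
clocks at $1-(a-b)$ and $1-b$. It has subtracted one distance to $1$ from the
other. If $a$ and $b$ are both halved, the same computation takes half as long.
\end{example}

Reachability is undecidable for RTAs with three clocks~\cite{TW10}. Many
undecidable problems about real-time systems become decidable when the duration
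of runs is bounded~\cite{OW10}, among them reachability for stopwatch automata
without calls~\cite{BDG11}. The main result of~\cite{KMT14} is that a time bound
does not help for RTAs with five clocks. It is one part of a four-part
theorem~\cite[Theorem~3]{KMT14}, restated below as Corollary~\ref{cor:kmt}. Each
part is proved there by its own reduction, with gadgets for increment, decrement,
and zero check. In the two time-bounded parts, each counter is stored relative to
the number $k$ of steps taken so far, and every gadget is shown to take time
$O(2^{-k})$.

\medskip\noindent{\bf Contributions.}
We prove the whole theorem by one reduction, whose only external ingredient is
the undecidability of the halting problem for two-counter machines. Two
observations make it short.

First, the simulation need not speed up as it proceeds. We store both counters in
a \emph{ratio} of distances to $1$ and use only operations that commute with
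scaling, as in Example~\ref{ex:sub}. Any finite computation can then be shrunk to
fit the time bound.

Second, multiplication is the only operation needed. We encode counters $c,d$ by
$1/(2^c3^d30^m)$, where a large $m$ is guessed at the start. Multiplying by $2$
or $3$ decrements a counter, and multiplying by $15$ or $10$ increments one.

The reduction also lowers the number of variables needed over bounded time, as
Table~\ref{tab:res} shows.

\begin{table}[t]
\centering
\setlength{\tabcolsep}{7pt}
\begin{tabular}{lccc}
\toprule
 & No time bound & Time-bounded & Time-bounded\\
 & (known) & (known) & (this paper)\\
\midrule
Unrestricted RTA & 3~\cite{TW10}  & 5~\cite{KMT14}  & \textbf{3}\\
Unrestricted RSA & 2~\cite{KMT14} & 5~\cite{KMT14}  & \textbf{2}\\
Glitch-free RSA  & 3~\cite{KMT14} & 14~\cite{KMT14} & \textbf{3}\\
\bottomrule
\end{tabular}
\vspace{1em}
\caption{Numbers of variables that suffice to make reachability undecidable.}
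\label{tab:res}
\end{table}

\medskip\noindent{\bf Related work.}
The closest work is~\cite{KMT14}, together with the same authors' conference
papers~\cite{KMT14g,KMT15a,KMT15b}. We know of no other proof of the time-bounded
results. Several of our devices are already in~\cite{KMT14}, which builds
on~\cite{TW10}: values kept just below $1$, the call of Example~\ref{ex:sub}, an
extra clock that forbids delays, checking a guess inside a call by value, and
testing a counter by repeated multiplication. Storing counters as exponents of
primes goes back to Minsky~\cite{Min67}. For weighted timed games, Guilmant,
Ouaknine, and Vialard (see~\cite[Section~3]{GOVW25}) use the related encoding
$1-1/(2^c3^d5^n)$, where $n$ counts steps, and test counters by multiplying by
$2$, $3$, and $5$. Andr\'e, Lime, and Markey~\cite{ALM20} fit a halting
computation of a parametric timed automaton into bounded time by choosing the
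parameters small. Our rescaling applies that idea with a guessed distance to $1$
in place of a parameter.

\medskip\noindent{\bf Organization.}
Sections~\ref{sec:prelim} and~\ref{sec:rha} recall the model and state the
results. Section~\ref{sec:undec} contains the proof.

\section{Preliminaries}\label{sec:prelim}

A \emph{recursive state machine} is a finite family of \emph{components}. A
component has finitely many \emph{nodes}, including disjoint sets of \emph{entry}
and \emph{exit} nodes, and finitely many \emph{boxes}. Each box $b$ names a
component that it calls. It has a \emph{call port} $(b,en)$ for every entry node
$en$ of that component, and a \emph{return port} $(b,ex)$ for every exit node
$ex$. The nodes of a component and the ports of its boxes are its
\emph{locations}. They are joined by finitely many directed edges, none of which
leaves a call port or an exit node. The machine is \emph{hierarchical} if the
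relation ``has a box that calls'' on components is acyclic.

\section{Recursive Hybrid Automata}\label{sec:rha}

We use the model of~\cite{KMT14}. That model also allows invariants on locations
and resets on edges. Our theorem needs neither, so we omit them, as we do the
names of actions.

\subsection{Syntax}

An RHA is a recursive state machine together with a finite set $\mathcal X$ of
real variables and
\begin{itemize}
\item for each edge, a \emph{guard}: a conjunction of comparisons of variables
with integers, using $<,\leq,=,\geq,>$;
\item for each location $q$, a vector of \emph{rates}
$F(q)\in\mathbb N^{\mathcal X}$; and
\item for each box, the set of variables that it passes \emph{by value}, the
others being passed \emph{by reference}.
\end{itemize}
It is an RTA if all rates are $1$, and an RSA if all rates are $0$ or $1$. It is
\emph{glitch-free} if each box passes all variables by value or all by reference.
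The word \emph{unrestricted} means that this is not required.

\subsection{Semantics}

A configuration $(\kappa,q,\nu)$ consists of a location $q$, a valuation
$\nu\in\mathbb R^{\mathcal X}$, and a \emph{context} $\kappa$, which is a stack
of pairs of a box and a valuation. There are three kinds of step.
\begin{enumerate}
\item At a call port $(b,en)$, push $(b,\nu)$ and move to $en$. No time passes.
\item At an exit node $ex$, pop a pair $(b,\nu')$, give the variables that $b$
passes by value their values in $\nu'$, and move to $(b,ex)$. No time passes.
\item At any other location $q$, wait for a time $t\geq0$, which changes $\nu$ to
$\nu+tF(q)$, and then follow an edge whose guard holds.
\end{enumerate}
A \emph{run} is a finite sequence of steps. Its \emph{duration} is the sum of all
its waiting times, including those inside calls.

\subsection{Reachability and Time-Bounded Reachability Problems}

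Fix an initial node and valuation, with empty context. The \emph{reachability
problem} asks whether some run leads to a given set of locations. The
\emph{termination problem} asks whether some run leads to an exit node with empty
context. Their \emph{time-bounded} versions ask for such a run of duration at
most $T$.

\begin{theorem}\label{th:main}
Reachability and termination are undecidable, both without a time bound and with
any fixed time bound $T\geq2$, for
\begin{enumerate}
\item unrestricted RSAs with $2$ stopwatches,
\item unrestricted RTAs with $3$ clocks, and
\item glitch-free RSAs with $3$ stopwatches, all passed by value at every call.
\end{enumerate}
This holds for hierarchical automata started with all variables at $0$.
\end{theorem}

Adding variables that occur in no guard and are always passed by value gives the
theorem of Krishna, Manasa, and Trivedi.

\begin{corollary}\label{cor:kmt}
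Even for hierarchical automata, reachability is undecidable for unrestricted RSAs
with $2$ stopwatches and glitch-free RSAs with $3$ stopwatches, and time-bounded
reachability is undecidable for unrestricted RTAs with $5$ clocks and glitch-free
RSAs with $14$ stopwatches.
\end{corollary}

Their undecidability results for two-player games~\cite[Theorem~1]{KMT14}, which
over bounded time use $3$ clocks or $4$ glitch-free stopwatches, also follow from
Theorem~\ref{th:main}: give every location to the player who wants to reach the
target.

\section{Undecidability Results}\label{sec:undec}

A \emph{two-counter machine} $M$ has counters $c,d\in\mathbb N$ and finitely many
labels, including an initial label $\ell_0$ and a label $\mathrm{HALT}$. Every
label $\ell\neq\mathrm{HALT}$ carries one instruction, of one of the following
forms, where $e\in\{c,d\}$:
\begin{enumerate}
\item $e:=e+1$; goto $\ell'$;
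\item if $e=0$ then goto $\ell'$, else $e:=e-1$ and goto $\ell''$.
\end{enumerate}
It is undecidable whether $M$ \emph{halts}, that is, reaches $\mathrm{HALT}$ from
$\ell_0$ with $c=d=0$~\cite[Chapter~14]{Min67}.

We first introduce a notation for the automata that we build and deal with the
time bound. We then construct the multiplication gadgets and use them to
simulate~$M$.

\subsection{Register Programs and the Time Bound}

Let $V$ be a finite set of \emph{registers} holding nonnegative reals. A register
stands for the distance of a variable to $1$. A \emph{program} is a finite
directed graph with a start vertex and an end vertex, whose edges carry commands
of three kinds.
\begin{itemize}
\item $\low{S}$, for $S\subseteq V$: choose $t\geq0$ and subtract it from every
register in $S$, keeping them all nonnegative. This takes time $t$.
\item $v{=}0$ or $v{>}0$, for $v\in V$: continue only if the condition holds.
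This takes no time.
\item $[Q]_S$, for $S\subseteq V$ and a previously constructed program $Q$:
execute $Q$, then give the registers in $S$ their old values back. This takes as
long as the execution of $Q$.
\end{itemize}
An \emph{execution} carries out the commands along a finite path from start to
end. A program \emph{succeeds} from given register values if it has an execution
from them. A sequence of commands, separated by semicolons, denotes a path, and
$Q^j$ is the sequence $Q$ repeated $j$ times. We write $[Q]$ for $[Q]_V$ and call
such a bracket \emph{full}. It tests whether $Q$ succeeds and changes no
register. We write $\mathbf 1$ for the valuation in which every register is $1$.

\begin{lemma}\label{lem:compile}
From a program $P$ one can construct a hierarchical RSA with $|V|$ stopwatches
and a hierarchical RTA with $|V|+1$ clocks. Each has a main component, called by
no box, with a single entry $en$ and a single exit $ex$, such that for runs from
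$en$ with all variables at $0$:
\begin{enumerate}
\item if $P$ has an execution from $\mathbf 1$ that takes time $t$, then a run of
duration $t$ reaches $ex$;
\item if some run reaches $ex$, then $P$ succeeds from $\mathbf 1$.
\end{enumerate}
If all brackets in $P$, at every depth, are full, then every box of the RSA
passes all variables by value.
\end{lemma}

\begin{proof}
Represent each register $v$ by a variable $\bar v=1-v$. Make one component for
$P$ and one for each bracketed program. Its nodes are the vertices of the
program, a new entry node with an edge to the start, and a new exit node with an
edge from the end. The tests $v{=}0$ and $v{>}0$ become the guards $\bar v=1$ and
$\bar v<1$. An edge labelled $[Q]_S$ is routed through a box that calls the
component of $Q$ and passes exactly $\bar S=\{\bar v: v\in S\}$ by value.

\smallskip\noindent{\bf Stopwatches.}
Route an edge labelled $\low{S}$ through a new node in which the variables in
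$\bar S$ have rate $1$, and guard the edge out of this node by
$\bigwedge_{v\in S}\bar v\leq1$. All other rates in the automaton are $0$.
Waiting in the new node performs $\low{S}$. Waiting at any other kind of location
has no effect and can be omitted.

\smallskip\noindent{\bf Clocks.}
Add a clock $u$ and a component $D$ that consists of one unguarded edge from its
entry to its exit. Replace the new node for $\low{S}$ by a box that calls $D$ and
passes exactly $\bar S$ by reference, keeping the guard on the way out. Waiting
in $D$ then performs $\low{S}$ and leaves $u$ unchanged. Add $u=0$ to the guard
of every edge outside $D$. This forbids positive delays outside $D$ and nothing
else.

\smallskip
In both cases, by induction on the nesting of brackets, the runs through a
component change the variables exactly as the executions of its program change
the registers. Every execution is matched by a run of the same duration. Calls go
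only to more deeply nested programs or to $D$, so both automata are hierarchical.
\qed
\end{proof}

The next lemma is the whole argument for the time bound.

\begin{lemma}\label{lem:scale}
If a program of the form $\low{V};Q$ succeeds from $\mathbf 1$, then it has an
execution from $\mathbf 1$ that takes less than $2$ time units.
\end{lemma}

\begin{proof}
Take an execution. Its first command leads to $s\mathbf 1$ for some $s\in[0,1]$,
and then $Q$ takes some time $\tau$. Let $\lambda=1/(1+\tau)$. Commands only
subtract, restore, and compare with $0$. So multiplying all register values and
all delays by $\lambda$ gives an execution of $Q$ from $\lambda s\mathbf 1$ that
takes time $\lambda\tau<1$. The command $\low{V}$ leads from $\mathbf 1$ to
$\lambda s\mathbf 1$ in time $1-\lambda s\leq1$.
\qed
\end{proof}

From now on $V$ is $\{x,y\}$ or $\{x,y,z\}$. For a scale $\varepsilon>0$ and a
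number $r\in[0,2]$, let $\code{r}$ be the valuation in which
\[
x=2\varepsilon \qquad\text{and every other register equals}\qquad
(2-r)\varepsilon .
\]
We say that sequences of commands $\One$ and $\Mul_k$, for integers $k\geq2$, are
\emph{gadgets} if the following hold for all such $\varepsilon$ and $r$.
\begin{description}
\item[(G1)] $\One$ succeeds from $\code r$ if and only if $r=1$.
\item[(G2)] Every execution of $\Mul_k$ from $\code r$ ends in $\code{kr}$, with
the same $\varepsilon$, and there is such an execution if $kr\leq1$.
\end{description}

\subsection{Gadgets for Unrestricted Automata}

\begin{lemma}\label{lem:two}
There are gadgets over $V=\{x,y\}$.
\end{lemma}

\begin{proof}
For $\{a,b\}=\{x,y\}$, the command
$\Sub(a,b)=[\,\low{\{a,b\}};\ b{=}0\,]_{\{b\}}$ succeeds if and only if
$a\geq b$. It replaces $a$ by $a-b$ and preserves $b$. Put
\begin{align*}
\One &= \Sub(x,y)^2;\ x{=}0,\\
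\Mul_k &= [\,\Sub(x,y);\ \Sub(y,x)^{k-1}\,]_{\{x\}}.
\end{align*}
From $\code r$, the program $\One$ succeeds if and only if $x=2y$, that is,
$r=1$. In $\Mul_k$, the first subtraction sets $x$ to $r\varepsilon$. The other
$k-1$ take $y$ from $(2-r)\varepsilon$ to $(2-kr)\varepsilon$, and they succeed
if and only if $kr\leq2$. The bracket then restores $x=2\varepsilon$.
\qed
\end{proof}

\subsection{Gadgets for Glitch-Free Automata}

With full brackets we cannot restore one register alone. Instead we guess the new
value of $y$ and check it against the old value, which a third register holds.

\begin{lemma}\label{lem:three}
There are gadgets over $V=\{x,y,z\}$ in which all brackets are full.
\end{lemma}

\begin{proof}
Let $\{a,b\}=\{x,z\}$. The commands
\begin{align*}
\Eq &= [\,\low{\{y,z\}};\ y{=}0;\ z{=}0\,],\\
\Sum(a,b) &= [\,\low{\{a,b\}};\ \low{\{a,y\}};\ a{=}0;\ b{=}0;\ y{=}0\,]
\end{align*}
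test $y=z$ and $a=b+y$, respectively. Hence $\One=\Sum(x,z)$ satisfies (G1). Next
define, with $j\geq1$,
\begin{align*}
\Chk_0(a,b) &= \Sum(a,b);\ b{=}0,\\
\Chk_j(a,b) &= \Sum(a,b);\ \low{\{a\}};\ \Chk_{j-1}(b,a).
\end{align*}
Then $\Chk_j(a,b)$ succeeds if and only if $a=(j+1)y$ and $b=jy$. For $j=0$ this
is immediate. For $j\geq1$, by induction, it succeeds if and only if $a=b+y$,
$b=jy$, and $a$ can be lowered to $(j-1)y$. The last condition follows from the
first two. Now put
\[
\Mul_k=\low{\{y\}};\ [\,\low{V};\ \Chk_k(x,z)\,];\ \low{\{z\}};\ \Eq .
\]

Consider an execution from $\code r$. When $\Chk_k(x,z)$ starts, we must have
$x=(k+1)y$ and $z=ky$, and therefore $x-y=k(x-z)$. Since $\low{V}$ preserves
differences, this last equation already held on entering the bracket. There
$x=2\varepsilon$ and $x-z=r\varepsilon$, so the first command set $y$ to
$(2-kr)\varepsilon$. The bracket changes nothing, and the last two commands give
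$z$ the value of $y$. The execution thus ends in $\code{kr}$.

Conversely, let $kr\leq1$. Lower $y$ to $(2-kr)\varepsilon$, which is at least
$r\varepsilon$. Inside the bracket, lower all registers until $y=r\varepsilon$.
Then $x=(k+1)r\varepsilon$ and $z=kr\varepsilon$, so $\Chk_k(x,z)$ succeeds.
After the bracket, lower $z$ to $y$. This proves (G2).
\qed
\end{proof}

\subsection{Simulating the Two-Counter Machine}

\begin{lemma}\label{lem:sim}
From gadgets over $V$ and a two-counter machine $M$ one can construct a program
$P_M$ of the form $\low{V};Q$ that succeeds from $\mathbf 1$ if and only if $M$
halts. All brackets of $P_M$ outside the gadgets are full.
\end{lemma}

\begin{proof}
For a finite set $K$ of integers greater than $1$, consider the program with a
loop labelled $\Mul_k$ at its start vertex for each $k\in K$, and a path labelled
$\One$ from start to end. Let $\Prod_K$ be this program in a full bracket. By
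(G1) and (G2),
\begin{equation}\label{eq:prod}
\Prod_K\text{ succeeds from }\code r
\iff rk_1\cdots k_n=1\text{ for some }n\geq0,\ k_i\in K.
\end{equation}
For the direction from right to left, note that each $rk_1\cdots k_i$ is at
most $1$.

For integers $c,d,m$ put $\rho(c,d,m)=1/(2^c3^d30^m)$. This number determines
$(c,d,m)$, because the exponents of $2$, $3$, and $5$ in its inverse are $c+m$,
$d+m$, and $m$. The program $P_M$ has a vertex for each label of $M$, with end
vertex $\mathrm{HALT}$, and a new start vertex. They are joined by the following
paths.

\smallskip\noindent{\bf Initialization.}
The path from the start vertex to $\ell_0$ is
\[
\low{V};\ \ \low{(V\setminus\{x\})};\ \ x{>}0;\ \ \Prod_{\{30\}} .
\]
From $\mathbf 1$, the first three commands lead to a valuation $\code r$ with
$\varepsilon=x/2>0$, and every $r\in[0,2]$ can occur. By~\eqref{eq:prod}, the
values of $r$ with which the path can be completed are exactly the $\rho(0,0,m)$
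with $m\geq0$.

\smallskip\noindent{\bf Instructions.}
An increment at $\ell$ gives one path, from $\ell$ to $\ell'$. A conditional
instruction gives a zero branch to $\ell'$ and a decrement branch to $\ell''$.
They are labelled as follows.
\begin{center}
\setlength{\tabcolsep}{8pt}
\begin{tabular}{clll}
\toprule
Counter & Increment & Zero branch & Decrement branch\\
\midrule
$c$ & $\Mul_{15}$ & $\Prod_{\{3,30\}}$ & $\Mul_2;\ \Prod_{\{2,3,30\}}$\\
$d$ & $\Mul_{10}$ & $\Prod_{\{2,30\}}$ & $\Mul_3;\ \Prod_{\{2,3,30\}}$\\
\bottomrule
\end{tabular}
\end{center}
Start from $\code{\rho(c,d,m)}$, where $c,d\geq0$ and $m\in\mathbb Z$. By (G2),
\eqref{eq:prod}, and the uniqueness of $(c,d,m)$, the three paths for $c$ behave
as follows.
\begin{itemize}
\item The increment can lead only to $\code{\rho(c+1,d,m-1)}$. It succeeds if
$m\geq1$.
\item The zero branch changes nothing. It succeeds if and only if $c=0$ and
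$m\geq0$.
\item The decrement branch can lead only to $\code{\rho(c-1,d,m)}$. It succeeds
if and only if $c\geq1$ and $m\geq0$.
\end{itemize}
The paths for $d$ behave in the same way, with the roles of $c$ and $d$
exchanged.

\smallskip\noindent{\bf Correctness.}
By induction on the number of paths taken, every execution of $P_M$ from
$\mathbf 1$ follows the computation of $M$ step by step. It ends at
$\mathrm{HALT}$, so if there is one then $M$ halts. Conversely, if $M$ halts after
$N$ steps, initialize with $m=N$. Each step lowers $m$ by at most $1$. Hence
$m\geq1$ before each of the $N$ steps, and the path for that step succeeds.
\qed
\end{proof}

\noindent\emph{Proof of Theorem~\ref{th:main}.}
Apply Lemma~\ref{lem:compile} to the program $P_M$ of Lemma~\ref{lem:sim}. If $M$
does not halt, then no run reaches $ex$. If $M$ halts, then by
Lemma~\ref{lem:scale} a run of duration less than $2$ reaches $ex$. Reaching $ex$
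is the same as terminating, since $ex$ is the only exit of the main component and
no box calls that component. The gadgets of Lemma~\ref{lem:two} give an RSA with
$2$ stopwatches and an RTA with $3$ clocks. Those of Lemma~\ref{lem:three} give
an RSA with $3$ stopwatches that always passes all of them by value.
\qed

\section{Conclusion}

The four undecidability results of Krishna, Manasa, and Trivedi have a common
source: procedure calls can multiply a ratio by a constant and test it without
destroying it. These operations work at every scale, so the time bound costs no
extra variables. In the RTA, the third clock serves only to forbid unwanted
delays. We leave open whether time-bounded reachability is decidable for
unrestricted RTAs with two clocks.

\begin{thebibliography}{99}

\bibitem{AD94}
R.~Alur and D.~L. Dill.
A theory of timed automata.
\emph{Theoretical Computer Science} 126:183--235, 1994.

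\bibitem{AEY01}
R.~Alur, K.~Etessami, and M.~Yannakakis.
Analysis of recursive state machines.
In \emph{CAV}, 2001.

\bibitem{ALM20}
\'E.~Andr\'e, D.~Lime, and N.~Markey.
Language preservation problems in parametric timed automata.
\emph{Logical Methods in Computer Science} 16(1), 2020. arXiv:1807.07091.

\bibitem{BDG11}
T.~Brihaye, L.~Doyen, G.~Geeraerts, J.~Ouaknine, J.-F. Raskin, and J.~Worrell.
On reachability for hybrid automata over bounded time.
In \emph{ICALP}, 2011. arXiv:1104.5335.

\bibitem{GOVW25}
Q.~Guilmant, J.~Ouaknine, I.~Vialard, and A.~Wuttke.
(Un)decidability of two-clock weighted timed games.
arXiv:2507.10550.

\bibitem{HKPV98}
T.~A. Henzinger, P.~W. Kopke, A.~Puri, and P.~Varaiya.
What's decidable about hybrid automata?
\emph{Journal of Computer and System Sciences} 57:94--124, 1998.

\bibitem{KMT14}
S.~N. Krishna, L.~Manasa, and A.~Trivedi.
On the reachability problem for recursive hybrid automata with one and two
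players.
arXiv:1406.7289, 2014.

\bibitem{KMT14g}
S.~N. Krishna, L.~Manasa, and A.~Trivedi.
Improved undecidability results for reachability games on recursive timed
automata.
In \emph{GandALF}, EPTCS 161, pages 245--259, 2014.

\bibitem{KMT15a}
S.~N. Krishna, L.~Manasa, and A.~Trivedi.
Time-bounded reachability problem for recursive timed automata is undecidable.
In \emph{LATA}, 2015.

\bibitem{KMT15b}
S.~N. Krishna, L.~Manasa, and A.~Trivedi.
What's decidable about recursive hybrid automata?
In \emph{HSCC}, 2015.

\bibitem{Min67}
M.~L. Minsky.
\emph{Computation: Finite and Infinite Machines}.
Prentice-Hall, 1967.

\bibitem{OW10}
J.~Ouaknine and J.~Worrell.
Towards a theory of time-bounded verification.
In \emph{ICALP}, 2010.

\bibitem{TW10}
A.~Trivedi and D.~Wojtczak.
Recursive timed automata.
In \emph{ATVA}, 2010.

\end{thebibliography}
\end{document}
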